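\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Exp-Concave Links for Mixable Losses\\ on Arbitrary Outcome Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction with expert advice, a $\beta$-mixable loss allows regret $(\log N)/\beta$ against $N$ experts. If the loss is $\beta$-exp-concave, a weighted average of the predictions already achieves this bound. Kamalaruban, Williamson and Zhang proved that, for proper losses with two outcomes, a link function turns the first property into the second with the same $\beta$. We remove the restriction on the outcomes. A continuous loss whose predictions form a compact interval, none dominating another, is $\beta$-mixable if and only if some link makes it $\beta$-exp-concave. The outcome space is arbitrary and no differentiability is needed. For regular smooth losses we describe all such links. We also give explicit links that preserve $\beta$ for rotation-invariant Bregman losses on the ball of any Hilbert space, and for a class of losses on density matrices. Without symmetry the constant cannot always be kept, even for the squared loss in the plane. For the squared loss on an arbitrary bounded set, a link reduces the usual factor of $4$ between the two constants to at most $2$, and $2$ is optimal. For general Bregman losses in $\R^d$ the factor can be $\Omega(\sqrt d)$.
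\end{abstract}

\section{Introduction}

How well a learner can compete with a pool of experts depends on the curvature of the loss. The Aggregating Algorithm has constant regret for mixable losses \citep{vovk}. The simpler Weighted Average Algorithm has constant regret for exp-concave losses \citep{kw}. Mixability is unaffected by a change of coordinates on the predictions, whereas exp-concavity depends on them \citep{blog,fast}. One may therefore hope to choose coordinates, that is, a link function, in which averaging has the same guarantee as aggregating.

Building on a construction of \citet{blog}, \citet{kwz} showed that this is possible for binary proper losses. For probability forecasts on $n$ classes they obtained a link under an additional geometric condition, and an approximation otherwise. Their constructions use $n-1$ coordinates for $n$ outcomes. In many problems, however, the prediction is a number or a short vector and the outcomes are numerous or infinite. Regression, the forecasting of expectiles, and density estimation in a one-parameter model are examples.

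Some of these problems reduce to binary ones. \citet{hkw} gave a condition under which the two endpoints of an interval of outcomes control all the others. \citet[Appendix~B]{kwz} used that idea for Bregman losses on a simplex, and \citet{kvb} transferred both properties from scalar losses to their integrals. The geometric studies of mixability by \citet{erw} and \citet{cw} concern smooth losses for probability forecasts. \citet{ff} obtain convex losses for scalar statistics on finite outcome spaces, but they do so by changing the loss, which we keep fixed.

Our main result, Theorem~\ref{thm:scalar}, extends the binary theorem to scalar predictions with \emph{any} outcome space, with the same constant. It does not require a distinguished pair of outcomes. For regular smooth losses, Proposition~\ref{prop:calc} describes all the links and gives a formula for the constant.

We then turn to predictions of higher dimension. Theorem~\ref{thm:matrix} carries the geometric link of \citet{kwz} from symmetric losses on probability vectors to losses on density matrices. From it we derive Theorem~\ref{thm:ball}, which gives an optimal link for rotation-invariant Bregman losses on a ball of any dimension. For the squared loss on an arbitrary bounded set, Theorem~\ref{thm:square} shows that a link on the enclosing ball always retains half of the mixability constant, and that no larger fraction can be guaranteed. It also shows that Theorem~\ref{thm:scalar} is false for planar predictions. Theorem~\ref{thm:bregman} rules out a dimension-free fraction for general Bregman losses.

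Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses what they mean for the learner. The proofs are collected in Appendix~\ref{app:proofs}. Appendices~\ref{app:two} and~\ref{app:sph} work out two examples.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Notation}

We write $\Delta^n$ for the probability vectors in $\R^n$, $\one$ for the all-ones vector, and $\co$ for the convex hull. Inequalities between vectors or functions are pointwise. The norm of a vector is the Hilbert norm, and the norm of a matrix is the operator norm. We use the conventions $e^{-\infty}=0$, $0\cdot\infty=0$ and $0^0=1$.

\subsection{Loss Functions}

A loss is a map $\ell:\Y\times\X\to(-\infty,\infty]$. The outcome space $\Y$ is any nonempty set, and the prediction space $\X$ is a subset of a real Hilbert space. The loss is \emph{continuous} if every partial loss $\ell_y=\ell(y,\cdot)$ is continuous as a map into $(-\infty,\infty]$. For a given $\beta>0$ we put
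\[
F_y(x):=e^{-\beta\ell_y(x)},\qquad F(x):=(F_y(x))_{y\in\Y}.
\]
The loss is \emph{$\beta$-mixable} if for all $x_0,x_1\in\X$ and $\lambda\in[0,1]$ there is an $x\in\X$ with
\begin{equation}\label{eq:mix}
F(x)\ge(1-\lambda)F(x_0)+\lambda F(x_1).
\end{equation}
It is \emph{$\beta$-exp-concave} if $\X$ is convex and every $F_y$ is concave. Adding a real function of $y$ alone to $\ell$ affects neither property. The \emph{Bregman loss} of a differentiable convex function $\Phi$ is
\[
B_\Phi(y,x):=\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}.
\]

\subsection{Proper and Composite Losses}

An $n$-class loss $\ell:\Delta^n\to(-\infty,\infty]^n$ is \emph{strictly proper} if $\ip p{\ell(p)}<\ip p{\ell(p')}$ whenever $p'\ne p$. A general loss is \emph{admissible} if
\[
\ell(\cdot,x)\le\ell(\cdot,x')\quad\Longrightarrow\quad x=x'.
\]
This holds whenever each prediction is the unique minimizer of the expected loss under some distribution. In particular, strictly proper losses are admissible.

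A \emph{link} is a homeomorphism $\psi$ from $\X$ onto a convex subset of the ambient space. We call it a \emph{$\beta$-link} for $\ell$ if the composite loss $(y,v)\mapsto\ell(y,\psi^{-1}(v))$ is $\beta$-exp-concave. Define
\[
\beta_\ell:=\sup\{\beta>0:\ell\text{ is $\beta$-mixable}\},\qquad
\alpha_\ell:=\sup\{\beta>0:\ell\text{ has a $\beta$-link}\},
\]
where $\sup\emptyset=0$. Given a $\beta$-link, the point $x=\psi^{-1}((1-\lambda)\psi(x_0)+\lambda\psi(x_1))$ satisfies \eqref{eq:mix}. Hence $\alpha_\ell\le\beta_\ell$.

\subsection{Prediction with Expert Advice}

In each round $N$ experts announce $x^1,\dots,x^N\in\X$, the learner predicts, and an outcome is revealed. Let $w^i$ be proportional to $e^{-\beta L^i}$, where $L^i$ is the loss of expert $i$ so far. If $\psi$ is a $\beta$-link, the prediction
\begin{equation}\label{eq:waa}
\psi^{-1}\Big(\sum_i w^i\psi(x^i)\Big)
\end{equation}
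keeps the learner's total loss within $(\log N)/\beta$ of that of the best expert \citep{kw}. The Aggregating Algorithm gives the same bound for every $\beta$-mixable loss. Thus $\beta_\ell/\alpha_\ell$ measures what this bound loses when the learner insists on averaging.

\section{Exp-Concavity with Arbitrary Outcomes}\label{sec:main}

We treat scalar predictions first by convexity (Section~\ref{sec:geo}) and then by calculus (Section~\ref{sec:calc}). Sections~\ref{sec:links} and~\ref{sec:gap} deal with higher dimensions.

\subsection{Geometric approach}\label{sec:geo}

The binary geometric link is $F_1-F_2$. With more outcomes the same projection sends an interval of predictions to a curve, which is usually not convex. Nevertheless a link exists.

\begin{theorem}\label{thm:scalar}
Let $\Y$ be any set, let $\ell:\Y\times[0,1]\to(-\infty,\infty]$ be continuous and admissible, and let $\beta>0$. Then $\ell$ is $\beta$-mixable if and only if some increasing homeomorphism $\psi:[0,1]\to[0,1]$ is a $\beta$-link for $\ell$. In particular, $\alpha_\ell=\beta_\ell$.
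\end{theorem}

The case $|\Y|=2$ gives the binary theorem of \citet{kwz}. Some assumption like admissibility is needed. Appending dominated predictions leaves mixability intact, but it can make a partial loss oscillate, which no link can repair.

The proof first shows that a prediction lying between two others dominates some exponential mixture of them. This lets us space the points of any finite grid so that all the $F_y$ are concave on it. A compactness argument then produces the link.

\subsection{Calculus approach}\label{sec:calc}

Call a loss as in Theorem~\ref{thm:scalar} \emph{regular} if every $\ell_y$ is finite and $C^2$ on $(0,1)$, and if at each $t\in(0,1)$ the derivatives $\ell_y'(t)$, $y\in\Y$, take both positive and negative values. Where $\ell'_y\ne0$, put
\[
\gamma_y:=\frac{F_y''}{F_y'}=\frac{\ell_y''}{\ell_y'}-\beta\ell_y',
\]
and let
\[
\gamma_-(t):=\sup_{z:\,\ell_z'(t)<0}\gamma_z(t),\qquad
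\gamma_+(t):=\inf_{y:\,\ell_y'(t)>0}\gamma_y(t).
\]

\begin{proposition}\label{prop:calc}
A regular loss is $\beta$-mixable if and only if $\gamma_-\le\gamma_+$ on $(0,1)$. In that case its $\beta$-links are, up to invertible affine maps of $\R$, exactly the functions
\begin{equation}\label{eq:alllinks}
\psi(t)=\int_{1/2}^t\exp\Big(\int_{1/2}^s\gamma(u)\,du\Big)ds
\end{equation}
with $\gamma$ measurable and $\gamma_-\le\gamma\le\gamma_+$ almost everywhere. Consequently $\alpha_\ell=\beta_\ell$ is the positive part of
\begin{equation}\label{eq:const}
\inf\left\{\frac{\ell_y''(t)/\ell_y'(t)-\ell_z''(t)/\ell_z'(t)}{\ell_y'(t)-\ell_z'(t)}\;:\;0<t<1,\ \ \ell_z'(t)<0<\ell_y'(t)\right\}.
\end{equation}
\end{proposition}

For two outcomes, the bounds on $\gamma$ are the two-sided inequality of \citet[Section~3.2]{kwz}, and \eqref{eq:const} is the formula of \citet{hkw}. In general the outcomes that determine $\gamma_\pm$ change with $t$; see Appendix~\ref{app:two}. The idea of building a generator from a supremum of ratios $F''/F'$ appears in the theory of quasi-arithmetic means \citep{past,kp}. There the given functions are differentiable and strictly monotone on a common interval. The functions in Theorem~\ref{thm:scalar} need be neither.

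\subsection{Link functions for matrices and vectors}\label{sec:links}

Let $\ell$ be a continuous strictly proper $n$-class loss that is \emph{symmetric}, meaning that $\ell(\pi p)=\pi\ell(p)$ for all permutation matrices $\pi$. Up to a linear isomorphism, the geometric link of \citet{blog} and \citet{kwz} is
\[
a(p):=F(p)-\tfrac1n\ip\one{F(p)}\one .
\]
Now let outcomes and predictions be density matrices, that is, positive semidefinite Hermitian $n\times n$ matrices of trace one. For $\rho=\sum_ip_iu_iu_i^*$ with orthonormal $u_i$, define
\[
\hat\ell(y,\rho):=\sum_i(u_i^*yu_i)\,\ell_i(p),\qquad
\hat a(\rho):=\sum_ia_i(p)\,u_iu_i^* .
\]
By symmetry, neither depends on the choice of eigenbasis. Losses of this form are the spectral scores of \citet{fro}, up to sign.

\begin{theorem}\label{thm:matrix}
If $\ell$ is $\beta$-mixable and $a(\Delta^n)$ is convex, then $\hat a$ is a $\beta$-link for $\hat\ell$. Conversely, if $\hat\ell$ is $\beta$-mixable, then so is $\ell$.
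\end{theorem}

The convexity hypothesis is that the classical geometric link has a convex range. It follows from the condition in Proposition~1 of \citet{kwz}. It holds for the log loss with $\beta=1$, and for the spherical loss (Appendix~\ref{app:sph}). For $n=2$ it is automatic, and this case yields a result in every dimension.

Let $n=2$, and write the partial losses as $\ell_+(r)$ and $\ell_-(r)=\ell_+(-r)$, where $r=p_1-p_2\in[-1,1]$. Let $\X=\Y$ be the closed unit ball of a nonzero real Hilbert space. For $r\in[0,1]$ and $\|\omega\|=1$, put
\begin{equation}\label{eq:radial}
\ell^\circ(y,r\omega):=\frac{1+\ip y\omega}2\,\ell_+(r)+\frac{1-\ip y\omega}2\,\ell_-(r).
\end{equation}
These are the rotation-invariant Bregman losses. Indeed, let $\phi$ be even, strictly convex and differentiable. The choice $\ell_\pm(r)=-\phi(r)-\phi'(r)(\pm1-r)$ gives $\ell^\circ(y,x)=B_\Phi(y,x)-\Phi(y)$ with $\Phi=\phi(\|\cdot\|)$.

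\begin{theorem}\label{thm:ball}
For a continuous, strictly proper, symmetric binary loss $\ell$ and $\beta>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\ell$ is $\beta$-mixable;
\item[(ii)] $\ell^\circ$ is $\beta$-mixable;
\item[(iii)] $\psi(r\omega):=\frac12\big(e^{-\beta\ell_+(r)}-e^{-\beta\ell_-(r)}\big)\omega$ is a $\beta$-link for $\ell^\circ$.
\end{enumerate}
In particular, $\alpha_{\ell^\circ}=\beta_{\ell^\circ}=\beta_\ell$ in every dimension, finite or infinite.
\end{theorem}

\subsection{The gap between the two constants}\label{sec:gap}

Consider the squared loss $\|y-x\|^2$ on an outcome set of diameter $D$. With the identity link on $\co\Y$, its exp-concavity constant is $1/(2D^2)$. Already for two outcomes this is a quarter of the mixability constant $2/D^2$. The next theorem determines how much of this factor a link can always recover.

\begin{theorem}\label{thm:square}
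Let $\Y$ be a subset of a real Hilbert space with diameter $0<D<\infty$. Let $\X$ be the smallest closed ball containing $\Y$, with centre $c$ and radius $R$, and let $\ell(y,x)=\|y-x\|^2$.
\begin{enumerate}
\item[(i)] The map
\[
\psi(c+Rr\omega):=e^{-r^2/2}\sinh(r)\,\omega\qquad(0\le r\le1,\ \|\omega\|=1)
\]
is a $\frac1{2R^2}$-link, and $\alpha_\ell\ge\frac12\beta_\ell$. In $\R^d$ we have $\alpha_\ell\ge\frac{d+1}{2d}\beta_\ell$. If $\Y$ is centrally symmetric, then $\alpha_\ell=\beta_\ell=2/D^2$.
\item[(ii)] For every odd prime $q\equiv2\pmod3$ there is a set $\Y_q$ of $q^2$ unit vectors in $\R^{2(q-1)}$ for which $\alpha_\ell=\frac12$ and $\beta_\ell\ge1-q^{-1/2}$. Hence the fraction $\frac12$ in (i) cannot be increased.
\item[(iii)] There is a set of seven points in $\R^2$ for which $\alpha_\ell<\beta_\ell$. This remains true for $\X=\co\Y$, where the loss is admissible.
\end{enumerate}
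\end{theorem}

In (i) the average \eqref{eq:waa} lies in the ball but may leave the closed convex hull of $\Y$. Projecting it back does not increase any loss.

For other Bregman losses, the same point sets give a ratio that grows with the dimension.

\begin{theorem}\label{thm:bregman}
Let $\Y=\Y_q\subset\R^d$, where $d=2(q-1)$, and let $\X\subseteq\R^d$ contain $\co\Y$. Put $\epsilon=1/(\sqrt q-1)$ and $\Phi(x)=\sqrt{\epsilon^2+\|x\|^2}$. Then $\ell=B_\Phi$ satisfies
\[
\beta_\ell\ge1/\sqrt5\qquad\text{and}\qquad\alpha_\ell\le\epsilon=O(d^{-1/2}).
\]
\end{theorem}

The upper bounds on $\alpha_\ell$ in these two theorems assume no smoothness of the link. They come from an arbitrarily small neighbourhood of one interior prediction.

\section{Conclusions}\label{sec:conc}

The equality of constants found by \citet{kwz} needs only a one-dimensional prediction; the number of outcomes plays no role. For a continuous admissible loss on a compact interval, the regret bound of the Aggregating Algorithm is attained by the mean \eqref{eq:waa}, with one link that does not depend on the experts. The same holds for rotation-invariant Bregman losses on balls, where the link is inverted by solving one monotone scalar equation. For the squared loss on any bounded set, averaging through the link of Theorem~\ref{thm:square} has regret at most $2R^2\log N\le D^2\log N$. The corresponding bound for the identity link is $2D^2\log N$.

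Theorem~\ref{thm:matrix} keeps the convexity hypothesis of the multi-class result that it extends. We have also not determined the largest ratio $\beta_\ell/\alpha_\ell$ in a fixed dimension $d\ge2$, either for the squared loss or for general Bregman losses.

\begin{thebibliography}{99}

\bibitem[Alon(1994)]{alon} N.~Alon. Explicit Ramsey graphs and orthonormal labelings. \emph{Electronic Journal of Combinatorics}, 1:R12, 1994.

\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Cabrera Pacheco and Williamson(2023)]{cw} A.~J. Cabrera Pacheco and R.~C. Williamson. The geometry of mixability. arXiv:2302.11905, 2023.

\bibitem[Chernov et~al.(2010)]{ckzv} A.~Chernov, Y.~Kalnishkan, F.~Zhdanov and V.~Vovk. Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science}, 411:2647--2669, 2010.

\bibitem[Davis(1957)]{davis} C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Archiv der Mathematik}, 8:276--278, 1957.

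\bibitem[Evans and Gariepy(1992)]{eg} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem[Finocchiaro and Frongillo(2018)]{ff} J.~Finocchiaro and R.~Frongillo. Convex elicitation of continuous properties. In \emph{NeurIPS}, 2018.

\bibitem[Frongillo(2022)]{fro} R.~Frongillo. Quantum information elicitation. arXiv:2203.07469, 2022.

\bibitem[Haussler et~al.(1998)]{hkw} D.~Haussler, J.~Kivinen and M.~K. Warmuth. Sequential prediction of individual sequences under general loss functions. \emph{IEEE Transactions on Information Theory}, 44:1906--1925, 1998.

\bibitem[Jung(1901)]{jung} H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{Journal f\"ur die reine und angewandte Mathematik}, 123:241--257, 1901.

\bibitem[Kamalaruban et~al.(2015)]{kwz} P.~Kamalaruban, R.~C. Williamson and X.~Zhang. Exp-concavity of proper composite losses. In \emph{COLT}, 2015. arXiv:1805.07737.

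\bibitem[Kiss and Pasteczka(2026)]{kp} T.~Kiss and P.~Pasteczka. Lattice-like property of quasi-arithmetic means: revisited. arXiv:2605.00046, 2026.

\bibitem[Kivinen and Warmuth(1999)]{kw} J.~Kivinen and M.~K. Warmuth. Averaging expert predictions. In \emph{EuroCOLT}, pages 153--167, 1999.

\bibitem[Korotin et~al.(2019)]{kvb} A.~Korotin, V.~V'yugin and E.~Burnaev. Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. arXiv:1912.07048, 2019.

\bibitem[Pasteczka(2018)]{past} P.~Pasteczka. On a lattice-like property of quasi-arithmetic means. arXiv:1811.04865, 2018.

\bibitem[Routledge(1952)]{rout} N.~A. Routledge. A result in Hilbert space. \emph{Quarterly Journal of Mathematics}, 3:12--18, 1952.

\bibitem[van Erven(2012)]{blog} T.~van Erven. From exp-concavity to mixability. Blog post, 2012.

\bibitem[van Erven et~al.(2012)]{erw} T.~van Erven, M.~D. Reid and R.~C. Williamson. Mixability is Bayes risk curvature relative to log loss. \emph{Journal of Machine Learning Research}, 13:1639--1663, 2012.

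\bibitem[van Erven et~al.(2015)]{fast} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Vovk(1995)]{vovk} V.~Vovk. A game of prediction with expert advice. In \emph{COLT}, pages 51--60, 1995.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Scalar predictions}

\begin{lemma}\label{lem:three}
Let $\ell$ be as in Theorem~\ref{thm:scalar} and $\beta$-mixable. For all $0\le s<r<t\le1$ there is a $\lambda\in(0,1)$ with $F(r)\ge(1-\lambda)F(s)+\lambda F(t)$.
\end{lemma}

\begin{proof}
The family $\{F_y\}$ is a subset of the separable metric space $C[0,1]$, so it contains a dense sequence $(F_{y_k})_{k\ge1}$, with repetitions if necessary. By admissibility the family separates the points of $[0,1]$, and hence so does the sequence. Define the continuous function
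\[
U(x):=-\sum_{k\ge1}2^{-k}\exp(-F_{y_k}(x)).
\]
The map $u\mapsto-e^{-u}$ is increasing and strictly concave. Therefore, for $\tau\in(0,1)$,
\begin{equation}\label{eq:U}
F(x)\ge(1-\tau)F(x_0)+\tau F(x_1)\ \Longrightarrow\ U(x)\ge(1-\tau)U(x_0)+\tau U(x_1),
\end{equation}
and the last inequality is strict if $x_0\ne x_1$.

For $\lambda\in[0,1]$ let
\[
A_\lambda:=\{x\in[0,1]:F(x)\ge(1-\lambda)F(s)+\lambda F(t)\}.
\]
These sets are nonempty by mixability, and $\{(\lambda,x):x\in A_\lambda\}$ is compact. So $m(\lambda):=\max_{A_\lambda}U$ is well defined and upper semicontinuous.

If $x_0\in A_{\lambda_0}$ and $x_1\in A_{\lambda_1}$, mixability supplies an $x$ satisfying the premise of \eqref{eq:U}, and this $x$ lies in $A_{(1-\tau)\lambda_0+\tau\lambda_1}$. Hence $m$ is concave. Taking $\lambda_0=\lambda_1$ and using strictness shows that $U$ has a unique maximizer $x(\lambda)$ on $A_\lambda$.

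A finite concave function on $[0,1]$ is lower semicontinuous, so $m$ is continuous. The graph of $x(\cdot)$ is $\{(\lambda,x):x\in A_\lambda,\ U(x)=m(\lambda)\}$, which is therefore compact. Thus $x(\cdot)$ is continuous. Admissibility gives $x(0)=s$ and $x(1)=t$. By the intermediate value theorem, $r=x(\lambda)\in A_\lambda$ for some $\lambda\in(0,1)$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:scalar})]
We saw in Section~\ref{sec:prelim} that a $\beta$-link implies $\beta$-mixability. For the converse we seek $\psi$ such that, for $s<r<t$,
\begin{equation}\label{eq:chord}
(\psi(t)-\psi(s))F(r)\ge(\psi(t)-\psi(r))F(s)+(\psi(r)-\psi(s))F(t).
\end{equation}

Let $G=\{0=t_0<\dots<t_m=1\}$. For $0<k<m$, apply Lemma~\ref{lem:three} to $(t_{k-1},t_k,t_{k+1})$ to obtain $\lambda_k\in(0,1)$. Choose $0=v_0<\dots<v_m=1$ with
\[
v_{k+1}-v_k=\frac{1-\lambda_k}{\lambda_k}(v_k-v_{k-1}),
\]
so that $v_k=(1-\lambda_k)v_{k-1}+\lambda_kv_{k+1}$. For every $y$, the polygonal line through the points $(v_k,F_y(t_k))$ has nonincreasing slopes and is concave. So the values $\psi(t_k)=v_k$ satisfy \eqref{eq:chord} for all triples in $G$.

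Let $K_G$ be the set of maps $\psi:[0,1]\to[0,1]$ that fix $0$ and $1$, are nondecreasing on $G$, and satisfy \eqref{eq:chord} on $G$. It is nonempty and closed in the product topology, and $K_{G\cup G'}\subseteq K_G\cap K_{G'}$. By Tychonoff's theorem some $\psi$ belongs to every $K_G$. This $\psi$ is nondecreasing and satisfies \eqref{eq:chord} for all triples.

To see that $\psi$ is strictly increasing, suppose that $\psi(s)=\psi(r)$ with $s<r$. If the common value is less than $1$, then $r<1$, and \eqref{eq:chord} for $(s,r,1)$ gives $F(r)\ge F(s)$. If it equals $1$, then $s>0$, and \eqref{eq:chord} for $(0,s,r)$ gives $F(s)\ge F(r)$. Both conclusions contradict admissibility.

To see that $\psi$ is continuous, let $s<1$ and let $r\downarrow s$ in \eqref{eq:chord} for $(s,r,1)$. This gives
\[
(\psi(s+)-\psi(s))(F(s)-F(1))\ge0,
\]
so admissibility forces $\psi(s+)=\psi(s)$. Similarly, for $t>0$, letting $r\uparrow t$ in the triple $(0,r,t)$ gives $(\psi(t)-\psi(t-))(F(t)-F(0))\ge0$, so $\psi(t-)=\psi(t)$.

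Thus $\psi$ is a homeomorphism of $[0,1]$, and \eqref{eq:chord} says that every $F_y\circ\psi^{-1}$ is concave.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:calc})]
Let $\psi$ be a $\beta$-link. After a change of sign it is increasing. Write $F_y=f_y\circ\psi$ with $f_y$ concave. Fix $t\in(0,1)$ and any $y,z$ with $\ell_z'(t)<0<\ell_y'(t)$.

Near $\psi(t)$, the function $f_z$ is concave and strictly increasing, so its local inverse is convex with positive finite one-sided derivatives. Since $\psi=f_z^{-1}\circ F_z$ near $t$, the right derivative $\psi'_+$ exists there and is positive, and
\[
\log\psi'_+-\log F_z'\quad\text{is nondecreasing near }t.
\]
In the same way $-f_y$ has a concave increasing local inverse, so
\[
\log\psi'_+-\log(-F_y')\quad\text{is nonincreasing near }t.
\]
Subtracting and differentiating gives $\gamma_z(t)\le\gamma_y(t)$. Hence $\gamma_-\le\gamma_+$, and by Theorem~\ref{thm:scalar} this inequality is necessary for $\beta$-mixability.

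The two displays also place the increments of $\log\psi'_+$ between those of two $C^1$ functions. So $\log\psi'_+$ is locally Lipschitz, and $\psi$ is $C^1$ on $(0,1)$. Wherever $\gamma:=(\log\psi')'$ exists, the displays give $\gamma_-\le\gamma\le\gamma_+$. Thus $\psi$ has the form \eqref{eq:alllinks}, up to an affine map.

Conversely, suppose that $\gamma_-\le\gamma_+$. Near any point both functions lie between two continuous functions $\gamma_z$ and $\gamma_y$, so they are locally bounded. Also $\gamma_-$ is lower semicontinuous, so at least one measurable $\gamma$ lies between them. Take any $\gamma$ as in the statement and define $\psi$ on $(0,1)$ by \eqref{eq:alllinks}. For each $y$ the function $F_y'/\psi'$ is locally Lipschitz, and almost everywhere
\[
(F_y'/\psi')'=(F_y''-\gamma F_y')/\psi'.
\]
Where $F_y'\neq0$, the numerator equals $F_y'(\gamma_y-\gamma)$, which is almost everywhere nonpositive. At a zero of $F_y'$ that is not isolated, $F_y''=0$. Hence $F_y'/\psi'$ is nonincreasing, and $f_y=F_y\circ\psi^{-1}$ is concave on the interval $J=\psi((0,1))$.

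If $J$ were unbounded above, all the nonnegative concave functions $f_y$ would be nondecreasing, contrary to regularity. Likewise $J$ is bounded below. So $\psi$ extends to a homeomorphism from $[0,1]$ onto the closure of $J$, and concavity extends by continuity. Thus $\psi$ is a $\beta$-link and $\ell$ is $\beta$-mixable. Solving $\gamma_z\le\gamma_y$ for $\beta$ gives \eqref{eq:const}.
\end{proof}

\subsection{Matrix and vector predictions}

The following standard fact is a form of Levin's lemma from defensive forecasting; see \citet{ckzv}.

\begin{lemma}\label{lem:kkm}
Let $\ell:\Delta^n\to(-\infty,\infty]^n$ be continuous, and let $g\in(-\infty,\infty]^n$ satisfy $\ip p{\ell(p)}\le\ip pg$ for all $p$. Then $\ell(p)\le g$ for some $p$. In particular, this holds if $\ell$ is strictly proper and $g$ is a convex combination of its loss vectors.
\end{lemma}

\begin{proof}
The sets $C_i=\{p:\ell_i(p)\le g_i\}$ are closed. Every $p$ belongs to some $C_i$ with $p_i>0$, since otherwise $\ip p{\ell(p)}>\ip pg$. By the Knaster--Kuratowski--Mazurkiewicz lemma, closed sets with this property have a common point.
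\end{proof}

We use two facts from matrix analysis \citep{bhatia}. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem). The matrix logarithm is monotone and concave on positive definite matrices, in the semidefinite order.

\begin{proof}[Proof (Theorem~\ref{thm:matrix})]
If $a(p)=a(p')$, then $F(p)-F(p')$ is a multiple of $\one$, and admissibility gives $p=p'$. So on the convex, permutation-invariant set $A=a(\Delta^n)$ there is a symmetric function $h$ with
\[
F(p)=a(p)+h(a(p))\one .
\]
We claim that $h$ is concave. Let $v_i=a(p^i)$ for $i=0,1$, and let $(1-\lambda)v_0+\lambda v_1=a(p)$. If $h(a(p))<(1-\lambda)h(v_0)+\lambda h(v_1)$, then $F(p)<(1-\lambda)F(p^0)+\lambda F(p^1)$ in every coordinate. By mixability some prediction then strictly dominates $p$, which is impossible.

Let $\hat A$ be the set of Hermitian matrices whose eigenvalue vector lies in $A$, and let $\hat h(V)$ be the value of $h$ at that vector. Then $\hat A$ is convex and $\hat h$ is concave, by the following argument of \citet{davis}. Write $V=(1-\lambda)V_0+\lambda V_1$, with $V_0,V_1\in\hat A$, in an eigenbasis of $V$. The diagonal $d_i$ of $V_i$ in this basis is a doubly stochastic image of the eigenvalue vector of $V_i$. By Birkhoff's theorem, $d_i\in A$ and $h(d_i)\ge\hat h(V_i)$. The eigenvalue vector of $V$ is $(1-\lambda)d_0+\lambda d_1$, and both assertions follow.

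The map $a:\Delta^n\to A$ is a bijection that commutes with permutations. Applying $a^{-1}$ to eigenvalue vectors therefore gives a well-defined inverse of $\hat a$ on $\hat A$. Moreover $(U,p)\mapsto U\diag(p)U^*$, with $U$ unitary, is a continuous surjection from a compact space onto the density matrices, and hence a quotient map. Its composition with $\hat a$ is continuous. So $\hat a$ is continuous, and by compactness it is a homeomorphism onto $\hat A$.

Put $W(V):=V+\hat h(V)I$. This map is concave in the semidefinite order, and
\[
W(\hat a(\rho))=\sum_iF_i(p)\,u_iu_i^*
\]
is positive semidefinite. For a density matrix $y$ and a positive definite matrix $M$, let $G_y(M):=\exp\tr(y\log M)$. The function $G_y$ is monotone and log-concave. It is positively homogeneous of degree one because $\tr y=1$. With $g_i=G_y(M_i)$, log-concavity applied to $M_0/g_0$ and $M_1/g_1$ gives
\[
G_y\Big(\frac{M_0+M_1}{g_0+g_1}\Big)\ge1 .
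\]
So $G_y$ is superadditive, and therefore concave. It follows that $V\mapsto G_y(W(V)+\delta I)$ is concave on $\hat A$ for each $\delta>0$. At $V=\hat a(\rho)$, its limit as $\delta\downarrow0$ is
\[
\prod_iF_i(p)^{u_i^*yu_i}=e^{-\beta\hat\ell(y,\rho)}.
\]
A pointwise limit of concave functions is concave, so $\hat a$ is a $\beta$-link.

For the converse, use only the outcomes $e_je_j^*$, where $(e_j)$ is the standard basis. The prediction $\diag(p)$ has loss vector $\ell(p)$. A general prediction $\rho$ has loss vector $S\ell(p)$, where $S_{ji}=|e_j^*u_i|^2$ is doubly stochastic. By Birkhoff's theorem and symmetry, this is a convex combination of loss vectors of $\ell$. By Lemma~\ref{lem:kkm}, some diagonal prediction does at least as well on all these outcomes. Hence \eqref{eq:mix} for $\hat\ell$ implies \eqref{eq:mix} for $\ell$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:ball})]
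The implication (iii)$\Rightarrow$(ii) holds for every loss.

For (ii)$\Rightarrow$(i), fix a unit vector $e$ and use only the outcomes $\pm e$. For $r\in[-1,1]$ the prediction $re$ has loss vector $\ell(r)=(\ell_+(r),\ell_-(r))$. By \eqref{eq:radial}, the loss vector of any prediction $r\omega$ is a convex combination of $\ell(r)$ and $\ell(-r)$. Lemma~\ref{lem:kkm} again transfers \eqref{eq:mix} to $\ell$.

For (i)$\Rightarrow$(iii), let $\kappa(r)=\frac12(e^{-\beta\ell_+(r)}-e^{-\beta\ell_-(r)})$, so that $a=(\kappa,-\kappa)$. The function $\kappa$ is continuous, odd and, by admissibility, injective. So $a(\Delta^2)$ is a segment, and $\psi(r\omega)=\kappa(r)\omega$ is a homeomorphism onto the closed ball of radius $|\kappa(1)|$.

Each instance of the concavity inequality involves one outcome and two predictions. They span a subspace of dimension at most three, which both $\psi$ and $\psi^{-1}$ preserve. It is therefore enough to treat $\R^3$. For $x\in\R^3$ put
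\[
\sigma(x):=\begin{pmatrix}x_3&x_1-\mathrm ix_2\\x_1+\mathrm ix_2&-x_3\end{pmatrix},\qquad\rho_x:=\frac{I+\sigma(x)}2 .
\]
The matrix $\rho_{r\omega}$ has eigenvalues $(1\pm r)/2$ with projections $\rho_{\pm\omega}$, and $\tr(\rho_y\rho_{\pm\omega})=(1\pm\ip y\omega)/2$. Hence
\[
\hat\ell(\rho_y,\rho_x)=\ell^\circ(y,x),\qquad\hat a(\rho_x)=\sigma(\psi(x)).
\]
Since $\sigma$ is linear, Theorem~\ref{thm:matrix} gives (iii).
\end{proof}

\subsection{The gap}

For a distribution $P$ on a finite set $\Y\subset\R^d$, write $m_P$ for its mean and $\Cov_P$ for its covariance matrix. The next lemma is a version of the curvature criterion of \citet{erw}. We include a proof along the lines of \citet{ckzv}.

\begin{lemma}\label{lem:cov}
Let $\Y\subset\R^d$ be finite, let $\co\Y\subseteq\X\subseteq\R^d$, and let $\Phi:\R^d\to\R$ be convex and $C^2$. If $\beta\|\nabla^2\Phi(m_P)\|\,\|\Cov_P\|\le1$ for all $P$, then $\ell=B_\Phi$ is $\beta$-mixable.
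\end{lemma}

\begin{proof}
Let $P$ have full support and let $\sum_y\delta_y=0$. For a unit vector $u$, the Cauchy--Schwarz inequality gives
\[
\Big\langle u,\sum_y\delta_yy\Big\rangle^2=\Big(\sum_y\delta_y\ip u{y-m_P}\Big)^2\le\|\Cov_P\|\sum_y\frac{\delta_y^2}{P_y}.
\]
So $P\mapsto\sum_yP_y\log P_y-\beta\Phi(m_P)$ has nonnegative second derivatives along the simplex, and is convex. Its Bregman divergence is nonnegative, that is,
\[
\beta B_\Phi(m_P,m_Q)\le\mathrm{KL}(P\|Q)
\]
for $P,Q$ of full support. Fix such a $Q$ and $x\in\X$. Let $Z=\sum_yQ_yF_y(x)/F_y(m_Q)$ and $P_y=Q_yF_y(x)/(ZF_y(m_Q))$. Then
\[
\log Z=\beta B_\Phi(m_P,m_Q)-\beta B_\Phi(m_P,x)-\mathrm{KL}(P\|Q)\le0 .
\]
Now define $g$ by $e^{-\beta g_y}=(1-\lambda)F_y(x_0)+\lambda F_y(x_1)$. Averaging the bounds $Z\le1$ for $x_0$ and $x_1$ gives $\sum_yQ_ye^{\beta(\ell_y(m_Q)-g_y)}\le1$. By Jensen's inequality, $\sum_yQ_y\ell_y(m_Q)\le\sum_yQ_yg_y$, and this extends to all $Q$ by continuity. Lemma~\ref{lem:kkm} yields a $Q$ such that $m_Q$ satisfies \eqref{eq:mix}.
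\end{proof}

The following necessary condition applies to all links, smooth or not.

\begin{lemma}\label{lem:local}
Let $\Y\subset\R^d$ be finite with $0$ in the interior of $\co\Y$, and let $\co\Y\subseteq\X\subseteq\R^d$. Let $\Phi:\R^d\to\R$ be $C^2$ with positive definite Hessian, and put $\ell=B_\Phi$ and $H=\nabla^2\Phi(0)$. Then $\alpha_\ell<\infty$, and there is a symmetric bilinear map $\Gamma:\R^d\times\R^d\to\R^d$ such that
\begin{equation}\label{eq:local}
\ip u{Hu}+\ip y{\Gamma(u,u)}\ge\alpha_\ell\ip y{Hu}^2\qquad\text{for all }y\in\Y,\ u\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
If $\alpha_\ell=0$, take $\Gamma=0$. Otherwise let $\psi$ be an $\alpha$-link with $\alpha>0$. Choose $\delta>0$ such that $\co\Y$ contains the closed ball of radius $2\delta$ about $0$, and let $O$ be the open ball of radius $\delta$ about $0$. By invariance of domain, $\psi(O)$ is open.

The functions $L_y=\ell_y\circ\psi^{-1}$ are finite and convex. Put $\theta=\nabla\Phi\circ\psi^{-1}$. Then
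\[
L_y(v)=\Phi(y)+\Phi^*(\theta(v))-\ip{\theta(v)}y ,
\]
where $\Phi^*$ is the convex conjugate. Here $\nabla\Phi$ is a $C^1$ diffeomorphism onto an open set, on which $\Phi^*$ is $C^2$. At $\nabla\Phi(x)$, the gradient of $\Phi^*$ is $x$ and its Hessian is $(\nabla^2\Phi(x))^{-1}$.

The differences of points of $\Y$ span $\R^d$. So each coordinate of $\theta$ is a constant plus a linear combination of the convex functions $L_y$. Hence $\theta$ is locally Lipschitz on $\psi(O)$. By Alexandrov's theorem it has a second-order Taylor expansion at almost every point. A locally Lipschitz map of $\R^d$ sends null sets to null sets. By the area formula it also sends the set where its derivative is singular to a null set. (See \citealp{eg}, for these facts.) Since $\theta(\psi(O))=\nabla\Phi(O)$ is a neighbourhood of $\nabla\Phi(0)$, there are $x_k\to0$ in $O$ such that, at $v_k=\psi(x_k)$, the map $\theta$ has a second-order expansion and an invertible derivative $J_k$.

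Put $H_k=\nabla^2\Phi(x_k)$ and $v(s)=v_k+sJ_k^{-1}H_ku$. There is a symmetric bilinear map $\Gamma_k$ such that
\[
\theta(v(s))=\theta(v_k)+sH_ku-\tfrac12s^2\,\Gamma_k(u,u)+o(s^2).
\]
Substituting gives
\[
L_y(v(s))=L_y(v_k)-s\ip{y-x_k}{H_ku}+\tfrac12s^2\big(\ip u{H_ku}+\ip{y-x_k}{\Gamma_k(u,u)}\big)+o(s^2).
\]
The coefficient of $s^2$ in the concave function $e^{-\alpha L_y(v(s))}$ is nonpositive. Therefore
\begin{equation}\label{eq:localk}
\ip u{H_ku}+\ip{y-x_k}{\Gamma_k(u,u)}\ge\alpha\ip{y-x_k}{H_ku}^2 .
\end{equation}
The left side is affine in $y$ and nonnegative on $\Y$. It is thus nonnegative on the ball of radius $\delta$ about $x_k$, which gives $\delta\|\Gamma_k(u,u)\|\le\ip u{H_ku}$.

A subsequence of $(\Gamma_k)$ therefore converges. Its limit $\Gamma$ satisfies \eqref{eq:local} with $\alpha$ in place of $\alpha_\ell$, and $\delta\|\Gamma(u,u)\|\le\ip u{Hu}$. This bound does not depend on $\alpha$ or $\psi$. Hence $\alpha_\ell$ is finite, and a second limit along a sequence $\alpha\to\alpha_\ell$ completes the proof.
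\end{proof}

We also need nearly orthogonal unit vectors whose third moments vanish. Character sums over a sum-free set are a familiar source of such systems; compare \citet{alon}.

\begin{lemma}\label{lem:design}
Let $q\equiv2\pmod3$ be an odd prime, $d=2(q-1)$ and $\epsilon=1/(\sqrt q-1)$. There is a set $\Y_q$ of $q^2$ unit vectors in $\R^d$ such that:
\begin{enumerate}
\item[(a)] $|\ip yz|\le\epsilon$ for distinct $y,z\in\Y_q$;
\item[(b)] $\Y_q$ has mean $0$, and $0$ is an interior point of $\co\Y_q$;
\item[(c)] every homogeneous cubic polynomial has mean $0$ on $\Y_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=e^{2\pi\mathrm i/q}$, identify $\mathbb C^{q-1}$ with $\R^d$, and put
\[
y(s,t):=(q-1)^{-1/2}\big(\zeta^{sk+tk^2}\big)_{k\in\mathbb F_q\setminus\{0\}},\qquad(s,t)\in\mathbb F_q^2 .
\]
The inner product of two vectors with different indices is the real part of $(q-1)^{-1}\sum_{k\ne0}\zeta^{sk+tk^2}$ for some $(s,t)\ne(0,0)$. The sum over all $k\in\mathbb F_q$ is $0$ if $t=0$, and is a Gauss sum of modulus $\sqrt q$ otherwise. So the inner product has modulus at most $(\sqrt q+1)/(q-1)=\epsilon<1$. This shows that the vectors are distinct and proves (a).

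Let $\xi_k=(k,k^2)$. As functions of $(s,t)$, the real coordinates of $y(s,t)$ are, up to scale, the real and imaginary parts of the characters of $\mathbb F_q^2$ with frequencies $\xi_k$. The $2(q-1)$ frequencies $\pm\xi_k$ are distinct and nonzero. So the coordinates have mean zero and are linearly independent together with the constant function. Thus $\Y_q$ affinely spans $\R^d$, and its barycentre $0$ is interior to its convex hull. This is (b).

For (c) it suffices to show that no sum $\pm\xi_j\pm\xi_k\pm\xi_m$ vanishes, where repeated indices are allowed. The equation $\xi_j+\xi_k=\xi_m$ gives $2jk=0$, which is impossible. The equation $\xi_j+\xi_k+\xi_m=0$ gives $j^2+jk+k^2=0$. Since $q\ne3$, the element $j/k$ would then have multiplicative order three. But $3$ does not divide $q-1$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:square})]
(i) The binary loss $\ell_\pm(r)=(1\mp r)^2$ is $\beta$-mixable exactly when $\beta\le\frac12$. Indeed, the ratio in \eqref{eq:const} is $1/(2(1-r^2))$. Its extension \eqref{eq:radial} is $\|y-x\|^2+1-\|y\|^2$. For $\beta=\frac12$, the link of Theorem~\ref{thm:ball} is $r\omega\mapsto e^{-(1+r^2)/2}\sinh(r)\,\omega$. Translating, rescaling and restricting the outcomes to $\Y$ gives the stated $\frac1{2R^2}$-link.

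Take distinct $y,z\in\Y$. Projecting a prediction onto the segment $[y,z]$ increases neither of its two losses. So if $\ell$ is $\beta$-mixable, the binary squared loss on this segment is too, and $\beta\le2/\|y-z\|^2$. Hence
\[
\frac1{2R^2}\le\alpha_\ell\le\beta_\ell\le\frac2{D^2}.
\]
Jung's theorem states that $R^2\le\frac{d}{2(d+1)}D^2$ in $\R^d$ \citep{jung}. In any Hilbert space, $R^2\le D^2/2$ \citep{rout}. For a centrally symmetric set, $R=D/2$. The three remaining claims of (i) follow.

For (ii) and (iii), note that a random variable with range of length at most $D$ has variance at most $D^2/4$. So $\|\Cov_P\|\le D^2/4$. Lemma~\ref{lem:cov} with $\Phi=\|\cdot\|^2$ then gives $\beta_\ell\ge2/D^2$ for finite $\Y$. Also $H=2I$, so \eqref{eq:local} reads
\begin{equation}\label{eq:localsq}
2\|u\|^2+\ip y{\Gamma(u,u)}\ge4\alpha_\ell\ip yu^2 .
\end{equation}

(ii) Take the set $\Y_q$ of Lemma~\ref{lem:design}. Put $u=y$ in \eqref{eq:localsq} and average over $\Y_q$. The cubic term disappears by (c), leaving $\alpha_\ell\le\frac12$. Since $R\le1$, part (i) gives equality. By (a), $D^2\le2+2\epsilon$, so
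\[
\beta_\ell\ge\frac1{1+\epsilon}=1-q^{-1/2}.
\]
There are infinitely many primes $q\equiv2\pmod3$, so $\alpha_\ell/\beta_\ell$ comes arbitrarily close to $\frac12$.

(iii) Let $\Y$ consist of the six vertices $\pm e_1,\pm e_2,\pm e_3$ of a regular hexagon on the unit circle, together with a point $z$ of norm $1.05$ in the direction of the midpoint of an edge. The largest squared distance from $z$ to a vertex is $1.05^2+1+1.05\sqrt3<4$. So $D=2$ and $\beta_\ell\ge\frac12$.

Suppose that $\alpha_\ell\ge\frac12$. By \eqref{eq:localsq}, the quadratic forms
\[
Q_k^\pm(u)=2\|u\|^2-2\ip{e_k}u^2\pm\ip{e_k}{\Gamma(u,u)}
\]
are positive semidefinite. Since $Q_k^+(e_k)+Q_k^-(e_k)=0$, the vector $e_k$ lies in the kernel of $Q_k^+$. This means that $\ip{e_k}{\Gamma(e_k,w)}=0$ for all $w$.

Put $T(u,v,w)=\ip u{\Gamma(v,w)}$. For fixed $w$, the quadratic form $u\mapsto T(u,u,w)$ vanishes on three distinct lines in $\R^2$, so it is zero. Thus $T$ is antisymmetric in its first two arguments and symmetric in its last two. Applying the two symmetries alternately gives
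\[
T(u,v,w)=-T(v,w,u)=T(w,u,v)=-T(u,v,w).
\]
So $\Gamma=0$. Now \eqref{eq:localsq} with $y=u=z$ gives $\|z\|\le1$, a contradiction. Lemmas~\ref{lem:cov} and~\ref{lem:local} apply to every $\X\supseteq\co\Y$, so the argument covers both prediction spaces. On $\co\Y$ the loss is admissible, because each prediction is the mean of a distribution on $\Y$ and uniquely minimizes its expected squared loss.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:bregman})]
We have $\nabla^2\Phi(x)=I/\Phi(x)-xx^\top/\Phi(x)^3$. This matrix is positive definite, has norm at most $1/\Phi(x)$, and equals $I/\epsilon$ at $0$. Putting $u=y$ in \eqref{eq:local} and averaging over $\Y_q$ gives $1/\epsilon\ge\alpha_\ell/\epsilon^2$. So $\alpha_\ell\le\epsilon$.

For any $P$, the matrix $\sum_yP_yyy^\top$ dominates $\Cov_P$ and has the same norm as the Gram matrix $(\sqrt{P_yP_z}\ip yz)_{y,z}$. The diagonal part of the Gram matrix has norm $\max_yP_y$. By Lemma~\ref{lem:design}(a), its off-diagonal part has Frobenius norm at most $\epsilon$. The same property gives $\|m_P\|\ge\ip{m_P}y\ge P_y-\epsilon$ for every $y$. Therefore
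\[
\|\Cov_P\|\le\max_yP_y+\epsilon\le\|m_P\|+2\epsilon\le\sqrt5\,\Phi(m_P).
\]
Lemma~\ref{lem:cov} now applies with $\beta=1/\sqrt5$.
\end{proof}

\section{Log Loss and Squared Loss Together}\label{app:two}

Since the outcome space is arbitrary, Proposition~\ref{prop:calc} also decides when several losses share a link. Let $\mu,\nu>0$. A map is both a $\mu$-link for the binary log loss and a $\nu$-link for the binary squared loss exactly when it is a $1$-link for the loss with the four partial losses
\[
-\mu\log t,\qquad\nu(1-t)^2,\qquad-\mu\log(1-t),\qquad\nu t^2 .
\]
For this loss,
\[
\gamma_-(t)=\max\Big\{\frac{\mu-1}t,\ 2\nu(1-t)-\frac1{1-t}\Big\},\qquad
\gamma_+(t)=\min\Big\{\frac{1-\mu}{1-t},\ \frac1t-2\nu t\Big\}.
\]
Comparing the two logarithmic terms gives $\mu\le1$, and comparing the two quadratic terms gives $\nu\le2$. The mixed comparisons give $\mu+2\nu t^2\le2$ and $\mu+2\nu(1-t)^2\le2$ for all $t\in(0,1)$. Hence a common link exists if and only if
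\[
\mu\le1\qquad\text{and}\qquad\mu+2\nu\le2 .
\]
When $\mu<1$, the bound $\gamma_-$ comes from the squared loss near $t=0$ and from the log loss near $t=1$.

\section{Spherical Loss}\label{app:sph}

Let $\ell_i(p)=1-p_i/\|p\|$, and let $\beta$ be any constant for which $\ell$ is $\beta$-mixable. The vectors $F(p)$ are exactly the vectors $(e^{\beta(s_i-1)})_i$ with $s\ge0$ and $\|s\|=1$. Let $g$ be a convex combination of them. For $c\ge0$ put
\[
s_i(c)=1+\beta^{-1}\log(g_i+c).
\]
Then $s(c)\ge0$, mixability gives $\|s(0)\|\le1$, and $\|s(c)\|\to\infty$ as $c\to\infty$. So $\|s(c)\|=1$ for some $c$, and $g+c\one=F(p)$ for some $p$. Projecting along $\one$ shows that $a(\Delta^n)$ is convex. By Theorem~\ref{thm:matrix}, the matrix spherical loss $1-\tr(y\rho)/\sqrt{\tr\rho^2}$ has a $\beta$-link exactly when the classical spherical loss is $\beta$-mixable.

\end{document}
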